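\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\title{A Short Counting Proof that Geodesic Graph Neural Networks Distinguish Regular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message passing Graph Neural Networks (GNNs) cannot separate two regular graphs of the same size and degree. Kong, Chen and Zhang proved that their Geodesic GNN (GDGNN) separates almost all such pairs. However, their proof imports a delicate estimate on neighborhoods of more than $\sqrt n$ nodes in a random regular graph. In this paper, we give a short proof of the full theorem that uses no result about random graphs. Specifically, we exchange two edges to create one cycle of length $2k$, and observe that a count computed by GDGNN first changes at distance $k$. Different values of $k$ therefore lead to disjoint sets of graphs, and double counting shows that no output of the network is common. The same proof covers every degree $3\le r=n^{o(1)}$ and every cutoff distance that tends to infinity.
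\end{abstract}

\section{Introduction}

A Graph Neural Network (GNN) represents a graph by passing messages along its edges. Its distinguishing power is at most that of the 1-dimensional Weisfeiler-Lehman (1-WL) test \cite{gin}. In particular, without node features it gives one and the same output on all $r$-regular graphs with $n$ nodes. Regular graphs have thus become a standard test for more expressive models.

Geodesic GNN (GDGNN), introduced by Kong, Chen and Zhang \cite{gdgnn}, passes this test by pooling node embeddings along shortest paths. Their main theorem states that it distinguishes almost all pairs of $r$-regular graphs when $3\le r<\sqrt{2\log n}$. The proof fixes a node of the first graph and shows that its representation occurs nowhere in the second. It relies on a lemma from Nested GNN \cite{ngnn}, whose method goes back through Distance Encoding \cite{de} to Bollob\'as \cite{bol82}.

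The cost of this strategy is a union bound over $n$ nodes, which requires two given nodes to agree with probability $o(1/n)$. Small neighborhoods of typical nodes are identical trees. One must therefore follow a breadth-first exploration past $\sqrt n$ nodes, control its growth, and estimate the distribution of its collisions.

We observe that a graph-level statement does not require typical nodes to be distinguishable. The graph pooling layer also sees the few nodes that lie on short cycles, and these are enough. Our proof uses a single operation on two edges, two double counts, and Markov's inequality. It works directly with simple graphs, and it needs no configuration model, asymptotic enumeration, exploration process or limit law.

\section{Preliminaries}

Let $r\ge3$, let $nr$ be even, and let $\Omega$ be the set of simple $r$-regular graphs on $\mathcal V=\{1,\dots,n\}$. Probabilities and expectations refer to the uniform distribution on $\Omega$. As in \cite{gdgnn}, a random pair of graphs consists of two independent samples. We write $d(v,s)$ for distance and $\mathcal N^k(v)$ for the set of nodes within distance $k$ of $v$, so that $|\mathcal N^k(v)|\le r^{k+1}$. A path has distinct nodes, and its length is its number of edges.

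We recall the graph-level GDGNN of \cite{gdgnn}. A plain GNN first computes an embedding $\bm h_w$ of each node. For $s\in\mathcal N^{d_{max}}(v)$, where $d_{max}$ is the cutoff distance, the one-sided \emph{vertical geodesic} is
\[
P_{(v,s)}=\{w : w\text{ is adjacent to }s\text{ and }d(v,w)=d(v,s)-1\}.
\]
Three pooling layers then produce the pair, node and graph representations:
\begin{align*}
\bm g_{(v,s)}&=R_{gd}^{(V)}(\{\bm h_w: w\in P_{(v,s)}\})\oplus d(v,s),\\
\bm z_v&=R^{(n)}(\{\bm g_{(v,s)}:s\in\mathcal N^{d_{max}}(v)\}),\\
\bm z_G&=R^{(g)}(\{\bm z_v:v\in\mathcal V\}).
\end{align*}
Here $\oplus$ is concatenation, and the input of each pooling layer is a multiset, as usual \cite{gin}.

\section{Distinguishing Regular Graphs by Counting Forks}

\subsection{Intuition and Overview}

Where a graph looks like a tree, every vertical geodesic between distinct nearby nodes is a single node. Take a path $x,v_1,\dots,v_{2k},y$ in such a region and \emph{pinch} it: replace the edges $xv_1$ and $v_{2k}y$ by $v_1v_{2k}$ and $xy$. The graph remains regular and gains one cycle of length $2k$. Opposite nodes of this cycle are at distance $k$ and have a vertical geodesic of size two. No such pair appears at a smaller distance.

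Now suppose that a fraction $p$ of all graphs share the same numbers of such pairs at distances $2,\dots,K$. Pinching these graphs at length $2k$ turns out to produce at least a fraction $p^2/20$ of all graphs. We can read $k$ from any resulting graph, since it is the \textbf{first distance at which the count has changed}. The $K-1$ sets of results are therefore \textbf{disjoint}, which forces $(K-1)p^2\le20$.

\subsection{Fork Representation}\label{sec:fork}

\begin{definition}
A $k$-fork of $G$ is an ordered pair $(v,s)$ with $d(v,s)=k$ and $|P_{(v,s)}|\ge2$. Let $f_k(G)$ be the number of $k$-forks. For an integer $K\ge2$, the fork profile of $G$ is $\bm f(G)=(f_2(G),\dots,f_K(G))$.
\end{definition}

Any cutoff $d_{max}\ge K$ allows GDGNN to compute this profile. Following \cite{gdgnn}, let the plain GNN output $\bm h_w=1$ and let $R_{gd}^{(V)}$ be the sum, so that $\bm g_{(v,s)}=(|P_{(v,s)}|,d(v,s))$. Let $R^{(n)}$ count, for each $k=2,\dots,K$, the inputs $(a,k)$ with $a\ge2$. Then $\bm z_v$ lies in the countable space $\mathbb Z^{K-1}$, and
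\begin{equation}\label{eq:sum}
\sum_{v\in\mathcal V}\bm z_v=\bm f(G).
\end{equation}
Graphs with different fork profiles thus have different multisets of node representations, and every injective $R^{(g)}$ distinguishes them.

\subsection{Expressive Power of GDGNN}

The following is the main theorem of \cite{gdgnn}. We make its small constant explicit as $0<\epsilon<1$, which keeps the denominator positive.

\begin{theorem}[Kong, Chen and Zhang]\label{thm:main}
Fix $0<\epsilon<1$, let $3\le r<\sqrt{2\log n}$, and suppose that $R^{(g)}$ is injective on inputs from a countable space. Then some GDGNN with vertical geodesics and cutoff
\[
d_{max}=\Big\lceil\Big(\frac12+\epsilon\Big)\frac{\log n}{\log(r-1-\epsilon)}\Big\rceil
\]
distinguishes a $1-o(1)$ fraction of all pairs of $n$-node $r$-regular graphs.
\end{theorem}

We deduce it from an explicit bound, whose complete proof is in Appendix~\ref{sec:proof}.

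\begin{theorem}\label{thm:profile}
If $r\ge3$, $K\ge2$ and $n\ge r^{20K}$, then for every vector $\bm a$,
\[
\Pr[\bm f(G)=\bm a]\le\sqrt{20/(K-1)}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K=\lfloor\log n/(20\log r)\rfloor$. Then $n\ge r^{20K}$, $K\le d_{max}$, and $K\to\infty$ uniformly over the allowed $r$. Condition on the second graph and apply Theorem~\ref{thm:profile} to the first. Their fork profiles agree with probability at most $\sqrt{20/(K-1)}=o(1)$. When the profiles differ, the GDGNN of Section~\ref{sec:fork} distinguishes the graphs.
\end{proof}

\textbf{Cutoff and degree.} Taking $K=\min\{d_{max},\lfloor\log n/(20\log r)\rfloor\}$ gives the same conclusion whenever $3\le r=n^{o(1)}$ and $d_{max}\to\infty$, however slowly. By Equation~\ref{eq:sum}, a plain sum can also replace the injective layer $R^{(g)}$.

\textbf{Limitations.} In the range of Theorem~\ref{thm:main}, our bound on the failure probability is $O(\sqrt{\log\log n/\log n})$. This gives the $o(1)$ that the theorem asserts, but the exploration method can give polynomial rates \cite{khop}. We also bypass, and do not reprove, the node-level lemma quoted in \cite{gdgnn}. Our constants are chosen for brevity and say nothing about graphs of practical size.

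\section{Related Works}

\textbf{GNNs on regular graphs.} Bollob\'as \cite{bol82} showed that, in almost every regular graph of fixed degree at least three, a node is identified by the sizes of its distance layers. Li et al.\ \cite{de} adapted his method to GNNs, and the theorems for Nested GNN \cite{ngnn}, $K$-hop message passing \cite{khop} and GDGNN \cite{gdgnn} follow this line. The method has four steps: (1) expose neighborhoods in the configuration model; (2) show that their layers grow past $\sqrt n$ nodes; (3) bound the point probabilities of successive layer statistics; (4) condition on the multigraph being simple. The last event has probability about $e^{-(r^2-1)/4}$, which explains the restriction $r<\sqrt{2\log n}$. Our proof has none of these steps.

\textbf{Short cycles and switchings.} A pinch is the classical two-edge switching, applied to the first and last edges of a path. Bounding subgraph counts by switchings goes back to McKay \cite{mckay}, and the expectation bound in Lemma~\ref{lem:count} is standard up to its constant \cite{mww}. Bollob\'as \cite{bol80} and Wormald \cite{wormald} proved that short cycle counts are asymptotically independent Poisson variables. McKay, Wormald and Wysocka \cite{mww} and Johnson \cite{johnson} extended this to growing degrees, using switchings that create or destroy exactly one short cycle. Their work is the closest to ours, and we borrow that idea from it. The Poisson law would offer another route to Theorem~\ref{thm:main}, but its proof for growing degrees needs asymptotically exact switching counts in both directions and estimates for overlapping cycles. Our contribution is the disjointness argument across cycle lengths, for which counts up to constant factors suffice. More recently, Isaev et al.\ \cite{isaev} used switchings to prove anti-concentration estimates for the harder problem of canonically labelling random regular graphs of large degree.

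\section{Conclusions}

We gave an elementary and self-contained proof that GDGNN distinguishes almost all pairs of regular graphs. The network only has to count, at each distance, the vertical geodesics with more than one node. The proof also shows that neither the logarithmic cutoff nor the bound $r<\sqrt{2\log n}$ is needed at the graph level.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:profile}}\label{sec:proof}

Put $q=r-1\ge2$. For $\ell\ge3$, let $c_\ell(G)$ be the number of sequences $(v_1,\dots,v_\ell)$ that traverse an $\ell$-cycle of $G$. Each $\ell$-cycle is counted $2\ell$ times.

\begin{definition}
An $\ell$-pinch consists of a graph $G\in\Omega$ and a path $(x,v_1,\dots,v_\ell,y)$ in $G$ such that $v_1v_\ell$ and $xy$ are not edges. Its result is the graph
\[
H=G-xv_1-v_\ell y+v_1v_\ell+xy\ \in\Omega.
\]
\end{definition}

\begin{lemma}\label{lem:count}
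Each $H\in\Omega$ is the result of at most $nr\,c_\ell(H)$ $\ell$-pinches. If $n\ge4\ell r$, then $\mathbb E\,c_\ell\le2q^\ell$.
\end{lemma}

\begin{proof}
A pinch with result $H$ is determined by the cycle sequence $(v_1,\dots,v_\ell)$ and the oriented edge $(x,y)$ of $H$. There are $nr$ oriented edges, which gives the first claim.

Conversely, fix a cycle sequence in $H$. At most $\ell r$ nodes have a neighbor on the cycle, and these include the nodes of the cycle. At least $nr-2\ell r^2\ge nr/2$ oriented edges $(x,y)$ avoid all these nodes. For each of them, $H-v_1v_\ell-xy+xv_1+v_\ell y$ belongs to $\Omega$, and its path $(x,v_1,\dots,v_\ell,y)$ gives a pinch with result $H$. Each graph in $\Omega$ has at most $nrq^\ell$ oriented paths of length $\ell+1$. Counting all $\ell$-pinches in two ways yields
\[
\frac{nr}{2}\sum_{H\in\Omega}c_\ell(H)\le nrq^\ell\,|\Omega|.\qedhere
\]
\end{proof}

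Call a node $x$ \emph{clean} in $G$ if $\mathcal N^{5K}(x)$ induces a tree. For $2\le k\le K$, exactly $rq^{2k}$ paths of length $2k+1$ start at a clean node. They have no chords, so each defines a $2k$-pinch.

\begin{lemma}\label{lem:pinch}
Let $2\le k\le K$, and let $H$ be the result of a $2k$-pinch of $G$ whose first node $x$ is clean. Then
\[
c_{2k}(H)=c_{2k}(G)+4k,\qquad f_j(H)=f_j(G)\ \text{ for }j<k,\qquad f_k(H)>f_k(G).
\]
\end{lemma}

\begin{proof}
Let $U=\mathcal N^{5K}(x)$, taken in $G$. Deleting $xv_1$ and $v_{2k}y$ splits the tree $G[U]$ into three trees. The edge $xy$ joins two of them, and $v_1v_{2k}$ closes the cycle $C=(v_1,\dots,v_{2k})$ in the third. Hence $C$ is the only cycle of $H[U]$.

All changed edges have both ends in $Z=\{x,v_1,v_{2k},y\}$, so the distance from a node to $Z$ is the same in $G$ and $H$. Every node within distance $2k$ of $Z$ lies in $U$, because $(2k+1)+2k\le5K$. In particular, a $2k$-cycle of either graph that meets $Z$ lies in $U$. Cycles that avoid $Z$ belong to both graphs. This proves the first claim.

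For $j\le k$, a pair $(v,s)$ is a $j$-fork exactly when the shortest paths from $v$ to $s$ have length $j$ and two of them have different last edges. This depends only on the paths of length at most $k$ from $v$. There are two cases.
\begin{itemize}
\item If $d(v,Z)>k$, these paths are the same in $G$ and $H$, and so are the $j$-forks $(v,s)$.
\item If $d(v,Z)\le k$, these paths stay in $U$. Two distinct paths of length $j$ with the same ends contain a cycle of length at most $2j$. So $G$ has no $j$-fork $(v,s)$ with $j\le k$, and $H$ has none with $j<k$.
\end{itemize}
It remains to find a $k$-fork of $H$ in the second case. The two halves of $C$ are paths of length $k$ from $v_1$ to $v_{k+1}$ with different last edges. They are shortest paths, since a shorter one would give a cycle of length less than $2k$ in $H[U]$. Thus $(v_1,v_{k+1})$ is such a fork.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
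We first bound the number $b(G)$ of nodes that are not clean. If $x$ is not clean, an edge outside a breadth-first tree rooted at $x$ closes a cycle of length at most $10K+1$ inside $\mathcal N^{5K}(x)$. A given cycle arises for at most $r^{5K+1}$ nodes $x$, since they all lie within distance $5K$ of any one of its nodes. As $n\ge r^{20K}\ge4(10K+1)r$, Lemma~\ref{lem:count} applies to all $\ell\le10K+1$ and gives
\begin{equation}\label{eq:clean}
\mathbb E\,b\le r^{5K+1}\sum_{\ell=3}^{10K+1}2q^\ell\le4r^{15K+2}\le\frac{4n}{r^{4K}}\le\frac{n}{4K}.
\end{equation}

Let $p=\Pr[\bm f(G)=\bm a]$. We may assume $p\ge1/K$, since otherwise the theorem holds. For $2\le k\le K$, set
\[
A_k=\{G\in\Omega:\ \bm f(G)=\bm a,\ c_{2k}(G)\le4q^{2k}/p\}.
\]
Lemma~\ref{lem:count} and Markov's inequality give $|A_k|\ge p|\Omega|/2$. By Equation~\ref{eq:clean}, the number of pairs $(G,x)$ with $G\in A_k$ and $x$ clean in $G$ is at least
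\[
\Big(\frac p2-\frac1{4K}\Big)n|\Omega|\ge\frac{pn|\Omega|}{4}.
\]
Each pair supplies $rq^{2k}$ different $2k$-pinches. Let $B_k$ be the set of all their results. By Lemma~\ref{lem:pinch} and $4k\le q^{2k}$, every $H\in B_k$ has $c_{2k}(H)\le5q^{2k}/p$. Counting these pinches by their results, using Lemma~\ref{lem:count}, we obtain
\[
\frac{pn|\Omega|}{4}\cdot rq^{2k}\le|B_k|\cdot nr\cdot\frac{5q^{2k}}{p},
\qquad\text{that is,}\qquad |B_k|\ge\frac{p^2}{20}|\Omega|.
\]

By Lemma~\ref{lem:pinch}, the profile of every graph in $B_k$ first differs from $\bm a$ at index $k$. Hence $B_2,\dots,B_K$ are disjoint subsets of $\Omega$, and $(K-1)p^2/20\le1$.
\end{proof}

\end{document}
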